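# Exact Variable Aggregation with One Integer Variable per Period for Ramp-Constrained Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many integer variables are needed to aggregate identical ramp-constrained units exactly. For convex costs and a horizon of $n$ periods, the known exact aggregation has an integer variable for every interval of operation, hence $\Theta(n^2)$ of them. The smaller clustered models, which count online and starting units, admit infeasible solutions. We prove that these counts are nevertheless sufficient. Suppose that the start-up and shut-down limits, measured above minimum output, do not exceed the ramp limits. Then every point with integral counts in the convex hull of a fleet's feasible set can be realized by individual units. The units may have different initial states, and their on/off schedules depend on the counts alone. With subadditive start-up costs, $n$ integer variables suffice, and in the worst case no mixed-integer convex formulation has fewer. We also show that the condition on the limits is sharp, and we obtain an exact model of linear size for piecewise linear costs.

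## 1. Introduction

Planning problems with on/off decisions often contain many copies of one machine. The standard example is unit commitment, where a power plant may consist of several identical generators. Permuting their schedules changes neither feasibility nor cost, so branch-and-bound meets the same solution many times. Symmetry-breaking inequalities and special branching rules reduce this repetition (Margot, 2010; Ostrowski et al., 2015). Variable aggregation removes it by keeping only totals over each class of identical units. An aggregation is *exact* if the totals it admits are precisely those that individual units can produce.

Ramp limits are the main obstacle to exactness, and two lines of work address them. The first uses clustered models, whose integer variables count the online, starting and stopping units in each period (Palmintier and Webster, 2014; Meus et al., 2018). These counts suffice when a unit can cross its whole operating range in one period (Knueven et al., 2018). Strengthened models for slower units were proposed by Morales-España and Tejada-Arango (2019) and Zhang et al. (2025). Duan and Li (2026) showed that both admit totals that no fleet can produce, and they posed exact and efficient aggregation of such units as an open challenge.

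The second line attaches an integer variable to every interval during which a unit may run. Knueven et al. (2018) proved this exact for linear models. Wu et al. (2026) extended it to convex models through the perspective formulation of Bacci et al. (2024), and showed that its continuous relaxation is the convex hull. They turn to intervals because ramp constraints put the classical 3-bin formulation outside the scope of their method. The price is $\Theta(n^2)$ integer variables for each class and each initial state. Recent aggregation methods for general units (Koana and Kumabe, 2026; Jansen et al., 2026) do not help here, since their size is exponential in the number of integer variables of one unit.

We show that the interval variables need not be integral. Suppose that an old unit stops while a younger unit, which was also allowed to stop, keeps running. Give the old unit the pointwise maximum of the two output profiles, and give the young unit their minimum. The totals are unchanged, and now the young unit stops first. Repeating this exchange turns any fractional solution into one whose interval variables are determined by the counts, and these are integral when the counts are.

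The argument draws on two classical ideas: difference constraints define lattices (Topkis, 1978), and transportation problems with the Monge property have greedy solutions (Hoffman, 1963). We use a version of the latter for convex sets. A last-in, first-out order of units also appears in the model of Morales-España and Tejada-Arango (2019). Our rule differs by skipping units whose minimum up time has not elapsed.

The paper makes three contributions.

- **Exactness.** Under a standard condition on start-up and shut-down limits, every convex hull formulation of a ramp-constrained unit aggregates exactly with $2n$ integer variables. With subadditive start-up costs, $n$ suffice. The result covers convex costs, reserves, minimum up and down times and different initial states (Theorems 1–3).
- **Sharpness.** The number $n$ is optimal among all mixed-integer convex formulations. Without the condition the counts can fail, and $\Omega(n\log n)$ integer variables can be necessary (Theorems 4 and 5).
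- **Applications.** We obtain an exact model of linear size for piecewise linear costs, and exact aggregation of two-stage stochastic and robust problems (Theorem 6 and Corollary 1).

Section 2 sets out the model. Section 3 derives the aggregated formulation and Section 4 studies its tightness. Sections 5 and 6 treat deterministic and uncertain unit commitment, and Section 7 concludes. All proofs are in the appendices.

Throughout, vectors are written in bold, $\mathcal M:=\{1,\dots,n\}$ is the set of periods, and $\operatorname{conv}(\cdot)$ denotes the convex hull. Sums of sets are Minkowski sums.

## 2. Problem formulation

We use two operations in the notation of Wu et al. (2026).

**Definition 1.** For a set $\Lambda\subseteq\mathbb R^d$ and an integer $r\ge1$, let $r\otimes\Lambda$ be the sum of $r$ copies of $\Lambda$. For real $r>0$, let $r\odot\Lambda:=\{r\mathbf x\mid \mathbf x\in\Lambda\}$. For $r=0$ both sets are $\{\mathbf 0\}$, even if $\Lambda$ is empty.

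Consider a class of $N\ge1$ units with a common minimum up time $L\ge1$ and minimum down time $\ell\ge1$. Starting a unit that has been off for $j$ periods costs $C(j)\ge0$.

Each unit has an *initial state* $\sigma$. It records whether the unit is on or off in period $0$, the period $\tau_\sigma\le0$ in which that status began, and possibly further data such as the initial output. Let $N_\sigma$ be the number of units in state $\sigma$.

Let $\mathcal A$ consist of the initial on-states and the periods in $\mathcal M$. Let $\mathcal O$ consist of the initial off-states and the periods in $\mathcal M$. We call the elements of these sets *origins*, and put $\tau_t:=t$ for $t\in\mathcal M$.

**Definition 2.** A *run* is a pair $(a,b)$ of an origin $a\in\mathcal A$ and an integer $b$ with
$$e(a):=\min\{n+1,\ \max\{1,\tau_a+L\}\}\le b\le n+1 .$$
It means that the unit is on from period $\tau_a$ to period $b-1$, and shuts down in period $b$ unless $b=n+1$. A *pause* $(o,b)$ is an interval of off periods, defined in the same way with $o\in\mathcal O$ and with $\ell$ in place of $L$.

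A *schedule* from $\sigma$ is an alternating sequence of runs and pauses. The first has origin $\sigma$, each later one has the end of its predecessor as origin, and the last ends at $n+1$.

Each run has a compact convex set $\Lambda_{ab}\subseteq\mathbb R^d$ of operating decisions, which may be empty. The feasible set $\Omega_\sigma$ of one unit consists of all $(\mathbf u,\mathbf v,\mathbf x,c)$ for which there is a schedule from $\sigma$ such that:

- $\mathbf u,\mathbf v\in\{0,1\}^n$ indicate its on periods and its start-up periods;
- $\mathbf x$ is a sum of one vector from $\Lambda_{ab}$ for each of its runs $(a,b)$;
- $c$ is at least the sum of $C(b-\tau_o)$ over its pauses $(o,b)$ with $b\le n$.

The totals $(\mathbf U,\mathbf V,\mathbf X,K)$ that the class can produce form the set
$$\mathcal F:=\sum_\sigma N_\sigma\otimes\Omega_\sigma .$$
A system may contain several classes, linked by an objective and by constraints on their totals. Our results describe $\mathcal F$ itself, so they hold whatever these links are. We therefore consider one class.

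Fix a linear order $\prec$ on $\mathcal A$ in which the initial states come first and the periods follow chronologically. We read $a\prec a'$ as "$a$ is older than $a'$".

**Assumption 1.** For all runs $(a,b)$ and $(a',b')$ with $a\prec a'$ and $e(a')\le b<b'$,
$$\Lambda_{ab}+\Lambda_{a'b'}\subseteq\Lambda_{ab'}+\Lambda_{a'b}.$$

In words, whatever two crossing runs can produce, the two nested runs with the same endpoints can also produce. Section 5 verifies this for ramp-constrained generators.

## 3. Variable aggregation with continuous interval variables

Let $y_{ab}$ and $\bar y_{ob}$ be the numbers of units that use a given run or pause, and let $W_t$ be the number of shut-downs in period $t$. Put $V_\sigma:=N_\sigma$ for initial on-states and $W_\sigma:=N_\sigma$ for initial off-states. Let $U_0$ be the number of units that are initially on. With sums ranging over runs and pauses, consider the system

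$$\sum_b y_{ab}=V_a\quad(a\in\mathcal A),\qquad \sum_a y_{ab}=W_b\quad(b\in\mathcal M),\qquad \mathbf y\ge\mathbf 0,\tag{1}$$

$$\sum_b \bar y_{ob}=W_o\quad(o\in\mathcal O),\qquad \sum_o \bar y_{ob}=V_b\quad(b\in\mathcal M),\qquad \bar{\mathbf y}\ge\mathbf 0,\tag{2}$$

$$\mathbf X\in\sum_{(a,b)}y_{ab}\odot\Lambda_{ab},\tag{3}$$

$$U_t-U_{t-1}=V_t-W_t\quad(t\in\mathcal M),\qquad K\ge\sum_{(o,b):\,b\le n}C(b-\tau_o)\,\bar y_{ob}.\tag{4}$$

Let $\tilde{\mathcal F}$ be the projection of its real solutions onto $(\mathbf U,\mathbf V,\mathbf X,K)$. Constraint (3) can be written with perspective functions, and it is second-order cone representable for convex quadratic data. Requiring $\mathbf y$ and $\bar{\mathbf y}$ to be integral gives the formulation of Wu et al. (2026), extended to several initial states. We propose instead
$$\text{(P-cnt)}\qquad\text{(1)–(4)},\qquad \mathbf U,\mathbf V\in\mathbb Z^n,\qquad \mathbf y,\bar{\mathbf y}\ \text{continuous}.$$

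Total unimodularity does not justify this change, because $\mathbf y$ also appears in (3). We use the following rule instead.

**Definition 3.** Given $\mathbf V$ and $\mathbf W$, the *stack rule* constructs $\mathbf y^*$ as follows. For $b=1,\dots,n$ in turn, visit the origins $a$ with $e(a)\le b$ from youngest to oldest. Set $y^*_{ab}$ to the smaller of the remaining supply $V_a-\sum_{j<b}y^*_{aj}$ and the part of $W_b$ not yet assigned. Finally, let $y^*_{a,n+1}$ be the supply of $a$ that remains.

Thus the rule shuts down the youngest units among those that may stop. It does not depend on $\mathbf X$ or on the sets $\Lambda_{ab}$.

**Lemma 1.** *Under Assumption 1, if $(\mathbf y,\mathbf X)$ satisfies (1) and (3), then so does $(\mathbf y^*,\mathbf X)$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Under Assumption 1, (P-cnt) is exact:*
$$\mathcal F=\{(\mathbf U,\mathbf V,\mathbf X,K)\in\tilde{\mathcal F}\mid \mathbf U,\mathbf V\in\mathbb Z^n\}.$$
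*Moreover, for each integral $(\mathbf U,\mathbf V)$ that occurs in $\tilde{\mathcal F}$, a single list of $N$ schedules realizes every point of $\tilde{\mathcal F}$ with these counts. Its runs are given by the stack rule.*

*Proof.* See Appendix B. ∎

The proof is constructive. It recovers the individual units by polynomially many exchanges and one transportation problem.

## 4. Tightness of the aggregated formulation

Relaxing the interval variables leaves the continuous relaxation unchanged, so Theorem 1 can be stated without reference to a formulation. Part (i) of the next result is essentially due to Bacci et al. (2024) and Wu et al. (2026).

**Theorem 2.** *Let Assumption 1 hold.*

*(i) $\tilde{\mathcal F}=\operatorname{conv}(\mathcal F)=\sum_\sigma N_\sigma\odot\operatorname{conv}(\Omega_\sigma)$.*

*(ii) A point of $\operatorname{conv}(\mathcal F)$ belongs to $\mathcal F$ if and only if $\mathbf U$ and $\mathbf V$ are integral.*

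*(iii) Let $\mathcal R$ be a closed convex set in which the points with rational $(\mathbf u,\mathbf v)$ are dense, for example a rational polyhedron. Then*
$$N\otimes\Omega_\sigma=\{(\mathbf U,\mathbf V,\mathbf X,K)\in N\odot\mathcal R\mid\mathbf U,\mathbf V\in\mathbb Z^n\}\quad\text{for all }N\ge1$$
*holds if and only if $\mathcal R=\operatorname{conv}(\Omega_\sigma)$.*

*Proof.* See Appendix C. ∎

Part (iii) characterizes the exact clustered models among those obtained by scaling a single-unit relaxation. When such a model admits a spurious solution, that solution violates a scaled valid inequality for one unit. Additional integer variables are never needed to remove it.

## 5. Application to ramp-constrained unit commitment

### 5.1. Exactness with one integer variable per period

A generator has minimum output $\underline P>0$ and maximum output $\underline P+\Delta$. Its ramp-up and ramp-down limits are $R^+,R^-\ge0$. Its start-up and shut-down limits, measured above $\underline P$, are $S^+,S^-\in[0,\Delta]$.

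In period $t$, let $p_t$ be the output above minimum, and let $q_t$ be $p_t$ plus the spinning reserve. The running cost $f_t$ is continuous and convex on $[0,\Delta]$. It is represented by a variable $z_t$ with an upper bound $\bar z_t\ge\max f_t$. An initial on-state specifies $p_0=q_0\in[0,\Delta]$.

For a run $(a,b)$, put $s:=\max\{\tau_a,0\}$. The set $\Lambda_{ab}$ consists of the vectors $\mathbf x=(\mathbf p,\mathbf q,\mathbf z)\in\mathbb R^{3n}$ that vanish outside the run and satisfy

$$0\le p_t\le q_t\le\Delta,\qquad f_t(p_t)\le z_t\le\bar z_t\qquad(\max\{s,1\}\le t<b),\tag{5}$$

$$q_t-p_{t-1}\le R^+,\qquad p_{t-1}-p_t\le R^-\qquad(s<t<b),\tag{6}$$

$$q_s\le S^+\ \text{ if } s\ge1,\qquad q_{b-1}\le S^-\ \text{ if } b\le n.\tag{7}$$

We write $\mathbf X=(\mathbf P,\mathbf Q,\mathbf Z)$ for the totals. Initial on-states are ordered so that a higher initial output counts as older, with ties broken arbitrarily.

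**Assumption 2.** $S^+\le R^+$ and $S^-\le R^-$.

This holds when units start and stop at minimum output, as in the counterexample of Duan and Li (2026). It holds for all fast-ramping units, meaning $R^\pm\ge\Delta$. It is also no restriction in models that impose the ramp limits on above-minimum output in every period, such as that of Morales-España et al. (2013), because there $S^\pm$ can be replaced by $\min\{S^\pm,R^\pm\}$.

**Lemma 2.** *Under Assumption 2, the sets defined by (5)–(7) satisfy Assumption 1.*

*Proof.* See Appendix D. ∎

For example, let $R^\pm=1$, $S^\pm=0$ and $L\le3$. The exchange replaces the crossing profiles $(2,2,1,0,\text{off})$ and $(\text{off},0,1,2,2)$ by the nested profiles $(2,2,1,2,2)$ and $(\text{off},0,1,0,\text{off})$.

Call $C$ *subadditive* if $C(i+j)\le C(i)+C(j)$ for all $i,j\ge1$. This includes constant costs, costs given by a nonnegative concave function on $[0,\infty)$, and all costs for which the most expensive start is at most twice the cheapest. We can now state the main result.

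**Theorem 3.** *Consider any number of identical generators satisfying Assumption 2, with arbitrary initial states. Let $(\mathbf U,\mathbf V,\mathbf X,K)\in\operatorname{conv}(\mathcal F)$.*

*(i) If $\mathbf U$ and $\mathbf V$ are integral, then $(\mathbf U,\mathbf V,\mathbf X,K)\in\mathcal F$.*

*(ii) If $C$ is subadditive and $\mathbf U$ is integral, then $(\mathbf U,\mathbf V^*,\mathbf X,K)\in\mathcal F$, where $V_t^*:=\max\{U_t-U_{t-1},0\}\le V_t$.*

*Proof.* See Appendix E. ∎

In case (ii), the attainable outputs, reserves and costs of the fleet are described exactly with the $n$ online counts as the only integer variables. The continuous relaxation is still the convex hull. For a week of hourly periods with $L=\ell=1$, this replaces about 28,000 integer interval variables by 168.

### 5.2. Sharpness of the result

A *mixed-integer convex formulation* of a set $\mathcal S$ with $m$ integer variables is a convex set, of any dimension, whose points with $m$ designated coordinates integral project onto $\mathcal S$. There is no limit on the number of constraints, and the formulation may depend on $N$.

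**Theorem 4.** *Fix any $\underline P>0$, $\Delta$, $R^\pm$, $S^\pm$, $L$ and $\ell$. Let $f_t(p)=p$ and $C=0$, and take $N\ge n$ units that are initially off and free to start. Every mixed-integer convex formulation of the attainable pairs of total output and total cost,*
$$\Big(\underline P\,\mathbf U+\mathbf P,\ K+\sum_tZ_t\Big),$$
*has at least $n$ integer variables.*

*Proof.* See Appendix F. ∎

**Theorem 5.** *Let $L=\ell=1$.*

*(i) Suppose that $R^\pm>0$ and $\Delta>3\max\{R^+,R^-\}$. Then Theorem 3(i) holds for all horizons and all fleets if and only if Assumption 2 holds. If the assumption fails, two initially off units give a counterexample.*

*(ii) Let $n=2m$ and $S^\pm=\Delta=m$, and take $m$ initially off units. For all sufficiently small $R^\pm\ge0$, every mixed-integer convex formulation of $\mathcal F$ has at least $\log_2(m!)=\Omega(n\log n)$ integer variables.*

*Proof.* See Appendix G. ∎

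By part (ii), no other choice of $O(n)$ integer variables can remove Assumption 2 in general.

### 5.3. An exact model of linear size

With a fixed number of initial states, (P-cnt) has $O(n^3)$ continuous variables. Theorem 3 allows any other description of the convex hull to be used in its place. For piecewise linear costs we use a network of output levels, an idea due to Guan et al. (2018).

Suppose that each $f_t$ is piecewise linear and that $C(j)$ is constant for $j\ge D$, where $D\ge\ell$. Let $\mathcal G\subseteq[0,\Delta]$ be a finite set with two properties:

- It contains $0$, $\Delta$, $S^\pm$, the initial outputs and all cost breakpoints.
- It is closed under adding or subtracting $R^+$ or $R^-$, whenever the result lies in $[0,\Delta]$.

If the first item lists $B$ distinct values and both ramp limits are integer multiples of some $R>0$, one can take $|\mathcal G|\le B(1+\Delta/R)$.

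Each period $t=0,\dots,n$ has nodes $(\text{off},j)$ with $1\le j\le D$, and nodes $(\text{on},j,h,\kappa)$ with $1\le j\le L$, $h\in\mathcal G$ and $\kappa\in\{S^-,\Delta\}$. Here $j$ is the time spent in the current status, capped at $D$ or $L$. The value $h$ is the output above minimum, and $\kappa$ is a cap on $q_t$. The arcs from period $t-1$ to period $t$ are listed below.

| Arc | Condition | Output $h_\alpha$ | Cap $\bar q_\alpha$ | Cost $c_\alpha$ |
|---|---|---|---|---|
| $(\text{off},j)\to(\text{off},\min\{j+1,D\})$ | none | $0$ | $0$ | $0$ |
| $(\text{off},j)\to(\text{on},1,h',\kappa')$ | $j\ge\ell$, $h'\le\bar q_\alpha$ | $h'$ | $\min\{\kappa',S^+\}$ | $C(j)+f_t(h')$ |
| $(\text{on},j,h,\kappa)\to(\text{on},\min\{j+1,L\},h',\kappa')$ | $h-R^-\le h'\le\bar q_\alpha$ | $h'$ | $\min\{\kappa',h+R^+\}$ | $f_t(h')$ |
| $(\text{on},L,h,S^-)\to(\text{off},1)$ | none | $0$ | $0$ | $0$ |

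Each initial state supplies $N_\sigma$ units of flow at its node in period $0$. For an on-state we use $\kappa=S^-$ if $p_0\le S^-$, and $\kappa=\Delta$ otherwise. Let $\boldsymbol\phi\ge\mathbf 0$ be a real flow carrying these supplies to period $n$. Let $\mathcal E_t$ be the set of arcs entering on-nodes of period $t$, and impose

$$U_t=\sum_{\alpha\in\mathcal E_t}\phi_\alpha,\qquad P_t=\sum_{\alpha\in\mathcal E_t}h_\alpha\phi_\alpha,\qquad P_t\le Q_t\le\sum_{\alpha\in\mathcal E_t}\bar q_\alpha\phi_\alpha,\qquad \Theta\ge\sum_\alpha c_\alpha\phi_\alpha.\tag{8}$$

Let $V_t$ be the flow on the start-up arcs into period $t$.

**Theorem 6.** *Let Assumption 2 hold. With $\mathbf U,\mathbf V$ integral and $\boldsymbol\phi$ continuous, this model admits $(\mathbf U,\mathbf P,\mathbf Q,\Theta)$ if and only if the fleet can produce $(\mathbf U,\mathbf P,\mathbf Q)$ at total cost at most $\Theta$. If $C$ is subadditive, integrality of $\mathbf U$ suffices. The continuous relaxation is the convex hull, and the model has $O\big(n(L|\mathcal G|^2+D|\mathcal G|)\big)$ variables and constraints.*

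*Proof.* See Appendix H. ∎

For fixed $L$, $D$ and $\mathcal G$, this is an exact model whose size is linear in the horizon and independent of the fleet size. Its only integer variables are those of the usual clustered model. Under Assumption 2, it answers the challenge of Duan and Li (2026) as regards exactness and model size.

## 6. Application to unit commitment under uncertainty

In a two-stage problem, schedules are fixed before demand is known, and dispatch is chosen afterwards. Exactness in each scenario would not be enough, since different scenarios could require different schedules with the same counts. The last part of Theorem 1 excludes this.

**Corollary 1.** *Let Assumption 2 hold and let $\Xi$ be a nonempty set of scenarios. Suppose that $\mathbf U,\mathbf V$ are integral and $(\mathbf U,\mathbf V,\mathbf X^\xi,K)\in\operatorname{conv}(\mathcal F)$ for all $\xi\in\Xi$. Then one list of $N$ schedules, with start-up cost at most $K$, realizes every $\mathbf X^\xi$. If $C$ is subadditive, integrality of $\mathbf U$ suffices.*

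*Proof.* By Lemma 2 and Theorem 2(i), Theorem 1 applies, and its schedules depend only on $(\mathbf U,\mathbf V)$. In the subadditive case, first use Theorem 3(ii) to replace $\mathbf V$ by $\mathbf V^*$, which depends only on $\mathbf U$. ∎

Two-stage stochastic and robust unit commitment can therefore be aggregated exactly with $n$ or $2n$ integer variables per class, for any number of scenarios. The numbers $N_\sigma$ enter (1)–(4) linearly, so they may also be integer decision variables, as in generation expansion planning.

## 7. Conclusion

Under Assumption 2, ramp-constrained generators can be aggregated exactly using only their online and start-up counts as integer variables. One stack schedule then realizes everything that is possible with those counts. For convex costs this reduces the number of integer variables from $\Theta(n^2)$ to $2n$, and to the optimal number $n$ when start-up costs are subadditive. The relaxation loses no strength.

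Some questions remain open. For general convex costs the continuous part of the model still has cubic size. Without Assumption 2, the worst-case number of integer variables lies between $\Omega(n\log n)$ and $O(n^2)$ for a fleet with a common initial state. We have not run computational experiments, so the effect on solver times remains to be measured.

## Appendix A. Proof of Lemma 1

Write $\mathbf X=\sum y_{ab}\mathbf x_{ab}$, summing over the runs with $y_{ab}>0$, where $\mathbf x_{ab}\in\Lambda_{ab}$.

*One exchange.* Suppose that $y_{ab}>0$ and $y_{a'b'}>0$, with $a\prec a'$ and $e(a')\le b<b'$. Both $(a,b')$ and $(a',b)$ are runs. Assumption 1 gives $\mathbf x'\in\Lambda_{ab'}$ and $\mathbf x''\in\Lambda_{a'b}$ with
$$\mathbf x_{ab}+\mathbf x_{a'b'}=\mathbf x'+\mathbf x''.$$
Let $\varepsilon=\min\{y_{ab},y_{a'b'}\}$. Subtract $\varepsilon$ from $y_{ab}$ and $y_{a'b'}$, and add it to $y_{ab'}$ and $y_{a'b}$. On each of the last two runs, replace the old vector by its weighted average with $\mathbf x'$ or $\mathbf x''$, where the latter has weight $\varepsilon$. These averages are feasible by convexity. Thus (1) and (3) still hold with the same $\mathbf X$.

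*Order of the exchanges.* We process the stages $b=1,\dots,n$ in turn. In stage $b$, let $a$ be the oldest origin with $y_{ab}>0$. Let $a'$ be the youngest origin with $e(a')\le b$ and $y_{a'b'}>0$ for some $b'>b$. If both exist and $a\prec a'$, perform an exchange and repeat. Otherwise the stage ends. Entries $y_{aj}$ with $j<b$ are never changed in stage $b$.

*Termination.* An exchange raises only $y_{a'b}$ and $y_{ab'}$, where $a\prec a'$. Hence, within a stage, the selected $a$ never becomes older and the selected $a'$ never becomes younger.

Each exchange makes $y_{ab}$ or $y_{a'b'}$ zero. A later exchange in the same stage uses origins with $a\preceq a_2\prec a_2'\preceq a'$. It raises $y_{a_2'b}$, where $a_2'\ne a$, and an entry with origin $a_2\neq a'$ and end greater than $b$. So it raises neither $y_{ab}$ nor $y_{a'b'}$. The number of exchanges in a stage is therefore at most the number of runs.

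*The result.* At the end of stage $b$, put $r_a=V_a-\sum_{j<b}y_{aj}$. Over the origins with $e(a)\le b$ we have $0\le y_{ab}\le r_a$ and $\sum_ay_{ab}=W_b$. By the stopping condition, $y_{ab}>0$ implies $y_{a'b}=r_{a'}$ for every younger origin $a'$ with $e(a')\le b$.

These conditions say that $W_b$ is assigned greedily from youngest to oldest. By induction on $b$, we get $y_{ab}=y^*_{ab}$ for all $b\le n$. The first equation of (1) then gives $y_{a,n+1}=y^*_{a,n+1}$. ∎

## Appendix B. Proof of Theorem 1

Take a point of $\mathcal F$, and let $\mathbf y,\bar{\mathbf y}$ count the runs and pauses of its units. A sum of $y_{ab}$ vectors from the convex set $\Lambda_{ab}$ lies in $y_{ab}\odot\Lambda_{ab}$. Hence (1)–(4) hold, and $\mathbf U,\mathbf V$ are integral.

Conversely, take a solution of (1)–(4) with $\mathbf U,\mathbf V$ integral. Then $\mathbf W$ is integral by (4), so $\mathbf y^*$ is integral by Definition 3. By Lemma 1 we may replace $\mathbf y$ by $\mathbf y^*$.

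System (2) defines a nonempty bounded polyhedron. Its matrix is a submatrix of the incidence matrix of a bipartite graph, and its right-hand side is integral. The start-up cost in (4) therefore has an integral minimizer $\bar{\mathbf y}^*$ over (2), and its value is at most $K$. We fix this minimizer as a function of $(\mathbf U,\mathbf V)$.

Form a network whose nodes are the initial states, a start-up node and a shut-down node for each period, and a sink. A run $(a,b)$ is an arc from the initial state or start-up node $a$ to the shut-down node $b$. A pause $(o,b)$ is an arc from the initial state or shut-down node $o$ to the start-up node $b$. Arcs with $b=n+1$ enter the sink. The network is acyclic, and its paths from $\sigma$ to the sink are exactly the schedules from $\sigma$.

By (1) and (2), $(\mathbf y^*,\bar{\mathbf y}^*)$ is an integral flow with supply $N_\sigma$ at $\sigma$. Fix a decomposition of it into $N$ paths. These schedules depend only on $(\mathbf U,\mathbf V)$.

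By (3), $\mathbf X=\sum y^*_{ab}\mathbf x_{ab}$ with $\mathbf x_{ab}\in\Lambda_{ab}$ whenever $y^*_{ab}>0$. Give $\mathbf x_{ab}$ to every unit that uses the run $(a,b)$, and add any slack in $K$ to the variable $c$ of one unit. The units then have totals $(\mathbf U,\mathbf V,\mathbf X,K)$. ∎

## Appendix C. Proof of Theorem 2

(i) The second equality holds because convex hulls commute with Minkowski sums. The set $\tilde{\mathcal F}$ contains $\mathcal F$. It is convex, since each set $\{(\mathbf x,y)\mid y\ge0,\ \mathbf x\in y\odot\Lambda_{ab}\}$ is a convex cone.

For the reverse inclusion, take a real solution of (1)–(4). Decompose the flow $(\mathbf y,\bar{\mathbf y})$ into weighted paths in the network of Appendix B. The paths from $\sigma$ have total weight $N_\sigma$. Give each run its vector $\mathbf x_{ab}$ from (3), and absorb the slack in $K$ into one path. This expresses the point as an element of $\sum_\sigma N_\sigma\odot\operatorname{conv}(\Omega_\sigma)$.

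(ii) This follows from (i) and Theorem 1.

(iii) If $\mathcal R=\operatorname{conv}(\Omega_\sigma)$, apply (i) and (ii). Conversely, suppose that the identity holds for all $N$. The case $N=1$ gives $\operatorname{conv}(\Omega_\sigma)\subseteq\mathcal R$.

Let $\mathbf r\in\mathcal R$ have rational $(\mathbf u,\mathbf v)$ with common denominator $N$. Then $N\mathbf r\in N\otimes\Omega_\sigma$, so $\mathbf r\in\operatorname{conv}(\Omega_\sigma)$. This hull is closed, being the sum of a compact set and the ray in the direction of $c$. Density gives $\mathcal R\subseteq\operatorname{conv}(\Omega_\sigma)$. ∎

## Appendix D. Proof of Lemma 2

Regard $\mathbf p$ and $\mathbf q$ as indexed by $0,\dots,n$, with value zero outside the run. Under Assumption 2, the inequalities (6) then hold for *every* $t\in\mathcal M$. At a start-up this follows from $q_s\le S^+\le R^+$, and at a shut-down from $p_{b-1}\le q_{b-1}\le S^-\le R^-$. The other new inequalities follow from nonnegativity.

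Take $(\mathbf p,\mathbf q,\mathbf z)\in\Lambda_{ab}$ and $(\mathbf p',\mathbf q',\mathbf z')\in\Lambda_{a'b'}$, with $a\prec a'$ and $e(a')\le b<b'$. Let $s=\max\{\tau_a,0\}$ and $s'=\max\{\tau_{a'},0\}$. Since $e(a')>s'$, we have $s\le s'<b<b'$, and $s=s'$ only if both origins are initial states.

Define the componentwise maxima and minima
$$(\hat{\mathbf p},\hat{\mathbf q})=\max\{(\mathbf p,\mathbf q),(\mathbf p',\mathbf q')\},\qquad(\check{\mathbf p},\check{\mathbf q})=\min\{(\mathbf p,\mathbf q),(\mathbf p',\mathbf q')\}.$$
The two new pairs have the same sum as the old ones. The maximum vanishes outside $[s,b')$ and the minimum vanishes outside $[s',b)$. We assign them to the runs $(a,b')$ and $(a',b)$, respectively, and check each constraint.

*Bounds and ramps.* The bounds $0$ and $\Delta$ are preserved. If $\alpha-\beta\le\gamma$ and $\alpha'-\beta'\le\gamma$, then
$$\max\{\alpha,\alpha'\}-\max\{\beta,\beta'\}\le\gamma,\qquad\min\{\alpha,\alpha'\}-\min\{\beta,\beta'\}\le\gamma.$$
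Hence $p_t\le q_t$ and (6) are preserved.

*Initial outputs.* If $a'$ is a period, then $p_0'=0$. If both origins are initial states, then $p_0\ge p_0'$ by the choice of $\prec$. In either case $\hat p_0=p_0$ and $\check p_0=p_0'$, and likewise for $q_0$.

*Start-up limits.* If $s\ge1$, then $s<s'$, so $\hat q_s=q_s\le S^+$. If $s'\ge1$, then $\check q_{s'}\le q'_{s'}\le S^+$.

*Shut-down limits.* Since $b\le n$, we have $\check q_{b-1}\le q_{b-1}\le S^-$. If $b'\le n$, then $b'-1\ge b$ gives $\hat q_{b'-1}=q'_{b'-1}\le S^-$.

*Costs.* In a period where both units are on, $(\hat p_t,\check p_t)$ is a permutation of $(p_t,p'_t)$. Apply the same permutation to $(z_t,z'_t)$. In a period where only one is on, the run $(a,b')$ has that unit's output and takes its cost variable. Then (5) holds and the total in each period is unchanged. ∎

## Appendix E. Proof of Theorem 3

Part (i) follows from Lemma 2 and Theorem 2(ii).

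For (ii), use Theorem 2(i) to write the point as a finite weighted sum of single-unit trajectories, where those from $\sigma$ have total weight $N_\sigma$. Fix $t$ and suppose that $V_t>0$ and $W_t>0$. Then some trajectory $\omega$ of positive weight shuts down in period $t$, and another one, $\omega'$, starts in period $t$.

Let $\eta$ follow $\omega$ before period $t$ and $\omega'$ from period $t$ on. Let $\eta'$ follow $\omega'$ before period $t$ and $\omega$ from period $t$ on. Both are feasible:

- The trajectory $\eta$ is on in periods $t-1$ and $t$. Its ramp constraints there hold because $q'_t\le S^+\le R^+$ and $p_{t-1}\le S^-\le R^-$. Its merged run extends a completed run of $\omega$, so it respects the minimum up time.
- The trajectory $\eta'$ is off in both periods. Its merged pause extends a completed pause of $\omega'$, so it respects the minimum down time.

Let $i$ be the length of the pause of $\omega'$ that ends at $t$. If $\omega$ restarts after $j$ periods, the start-up costs $C(i)+C(j)$ are replaced by $C(i+j)$. If it never restarts, the cost $C(i)\ge0$ disappears. The total start-up cost does not increase, so the sum of the two variables $c$ can be kept unchanged.

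Let $\varepsilon$ be the smaller of the weights of $\omega$ and $\omega'$. Move weight $\varepsilon$ from each of them to $\eta$ and $\eta'$. This preserves $\mathbf U$, $\mathbf X$, $K$, the weight of each initial state, and $V_j,W_j$ for $j\ne t$. It removes at least one trajectory that switches in period $t$ and adds none. After finitely many steps, $\min\{V_t,W_t\}=0$.

Doing this for every $t$ shows that $(\mathbf U,\mathbf V^*,\mathbf X,K)\in\operatorname{conv}(\mathcal F)$. Since $\mathbf V^*$ is integral, part (i) applies. ∎

## Appendix F. Proof of Theorem 4

We use the midpoint lemma of Lubin et al. (2022). If a set contains $M$ points and none of their pairwise midpoints, then every mixed-integer convex formulation of it has at least $\log_2M$ integer variables. Indeed, with fewer, two of the points would have lifts whose integer coordinates agree modulo 2, and the midpoint of these lifts would be feasible.

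For $I\subseteq\mathcal M$, start one unit in each period of $I$ and keep it at minimum output until the end. This attains the pair $(\underline P\,\mathbf U^I,0)$, where $U^I_t=|I\cap\{1,\dots,t\}|$.

The midpoint of the pairs for $I\ne J$ has cost zero. Any realization of it has $\mathbf P=\mathbf 0$, and hence $\mathbf U=(\mathbf U^I+\mathbf U^J)/2$. This vector is fractional in the first period where $I$ and $J$ differ, so no realization exists. The lemma applies with $M=2^n$. ∎

## Appendix G. Proof of Theorem 5

(i) Sufficiency is Theorem 3(i). For necessity, suppose first that $S^+>R^+$. Put $j=\lceil\Delta/\min\{R^+,R^-\}\rceil$, $t=j+2$ and $n=t+j+2$.

Take two initially off units, with $\mathbf q=\mathbf p$. Unit A starts in period 1 at level 0, so it can reach any level by period $t-1$. Unit B starts in period $t$. One of them shuts down in period $t+1$. The other then ramps down to 0 and shuts down in period $n$.

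All such solutions have the same counts. In any solution with these counts, one unit is on in periods $t-1$ and $t$, the other starts in period $t$, and exactly one continues into period $t+1$. We list the outputs in these three periods.

*Case 1: $S^+<\Delta-R^+$.* The following solutions are feasible.

| | Unit A | Unit B |
|---|---|---|
| First | $(0,\ 0,\ \text{off})$ | $(\text{off},\ S^+,\ S^++R^+)$ |
| Second | $(\Delta,\ \Delta,\ \Delta)$ | $(\text{off},\ 0,\ \text{off})$ |

Take their convex combination with weight $(S^+-R^+)/\Delta\in(0,1)$ on the second. It has $P_{t-1}=S^+-R^+$ and $P_{t+1}>S^++R^+$. In a realization, both units would be at most at level $S^+$ in period $t$. This gives $P_{t+1}\le S^++R^+$, a contradiction.

*Case 2: $S^+\ge\Delta-R^+$.* Use the following solutions.

| | Unit A | Unit B |
|---|---|---|
| First | $(0,\ 0,\ \text{off})$ | $(\text{off},\ \Delta-R^+,\ \Delta)$ |
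| Second | $(\Delta-R^+,\ \Delta-R^+,\ \Delta)$ | $(\text{off},\ 0,\ \text{off})$ |

Since $\Delta>3\max\{R^+,R^-\}$, there is a number $\alpha$ with $R^-<\alpha<\Delta-2R^+$. Some convex combination has totals $(\alpha,\Delta-R^+,\Delta)$. To reach $\Delta$ in period $t+1$, the levels in period $t$ must be $\Delta-R^+$ and $0$. Neither can be reached from $\alpha$ in one period, a contradiction.

If $S^->R^-$, reverse the periods $0,\dots,n$. For units that are off in periods $0$ and $n$, this interchanges $(R^+,S^+)$ with $(R^-,S^-)$ in the constraints on $(\mathbf u,\mathbf p)$, and start-ups with shut-downs. The reversed examples give the claim.

(ii) First let $R^\pm=0$. For a permutation $\pi$ of $\{1,\dots,m\}$, let unit $i$ start in period $i$, run at level $i$, and shut down in period $m+\pi(i)$. These $m!$ solutions have the same counts.

In any solution with these counts, output is constant along each run. The increments of $\mathbf P$ in periods $1,\dots,m$ are therefore the levels of the units, and the later decrements are a rearrangement of them.

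At the midpoint of two of our solutions, the increments are $1,\dots,m$. The decrements are the average of two different rearrangements of $(1,\dots,m)$. This average has smaller Euclidean norm, so it is not a rearrangement. Thus no midpoint is attainable, even in the coordinates $(\mathbf U,\mathbf V,\mathbf P)$.

The attainable sets in these coordinates are compact. As $R^\pm$ decrease to zero, they decrease to the set for $R^\pm=0$. The finitely many midpoints therefore remain unattainable for all sufficiently small $R^\pm$, while the $m!$ solutions remain feasible. The midpoint lemma completes the proof. ∎

## Appendix H. Proof of Theorem 6

Let $\mathcal F'$ be the set of $(\mathbf U,\mathbf V,\mathbf P,\mathbf Q,\Theta)$ obtained from points of $\mathcal F$ with $\Theta\ge K+\sum_tZ_t$. The set $\operatorname{conv}(\mathcal F')$ is obtained from $\operatorname{conv}(\mathcal F)$ in the same way. By Theorem 3, it suffices to show that the continuous model describes $\operatorname{conv}(\mathcal F')$.

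*Every flow gives a point of the hull.* A path from the node of an initial state describes a schedule and outputs $p_t=h_\alpha$. By the arc conditions, these satisfy (5)–(7) with $z_t=f_t(p_t)$ in the on periods and with any $q_t\in[h_\alpha,\bar q_\alpha]$. The cost of the path is the cost of this trajectory.

Decompose $\boldsymbol\phi$ into weighted paths. By (8), for each $t$ there is $\theta_t\in[0,1]$ with
$$Q_t=\sum_{\alpha\in\mathcal E_t}\big(h_\alpha+\theta_t(\bar q_\alpha-h_\alpha)\big)\phi_\alpha .$$
Choosing $q_t$ accordingly on every path expresses the point as an element of $\operatorname{conv}(\mathcal F')$.

*Every trajectory is represented by a flow.* Fix a feasible trajectory of one unit. Keep its schedule, and restrict each $p_t$ to an interval between consecutive points of $\mathcal G$ that contains it. The feasible $(\mathbf p,\mathbf q)$ form a polytope on which the cost is affine. Each constraint either bounds one coordinate by a value in $\mathcal G$, or bounds a difference of two coordinates by $0$, $R^+$ or $R^-$. Here $p_0\in\mathcal G$ is treated as a fixed coordinate.

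At a vertex, join two coordinates if a difference constraint between them is tight. Every connected component contains a coordinate that is fixed or at a bound, since otherwise the component could be shifted in both directions. That coordinate lies in $\mathcal G$. By the closure property of $\mathcal G$, so does the whole component.

Every vertex therefore defines a path with the same outputs and cost, and with $q_t\le\bar q_\alpha$. For $t\ge1$, the path uses $\kappa=S^-$ in each period that precedes a shut-down, and $\kappa=\Delta$ otherwise. The trajectory is a convex combination of vertices, and its cost is the same combination of their costs. It is thus represented by a unit flow.

Summing over the units shows that the model contains $\mathcal F'$, and hence its convex hull. The size bound follows by counting the arcs in the table. ∎
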